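# Adam-type Temporal Difference Learning with Long Momentum: Convergence of the Output without Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Adam-type temporal difference (TD) learning use the running maximum of AMSGrad, need a diminishing stepsize for exact convergence, and give the rate $\mathcal O(\log T/\sqrt T)$. Adam itself can converge to the wrong value. This paper studies projected Adam-type TD learning under Markovian sampling when the momentum gives weight $t^{-q}$ to the newest pseudo-gradient and the stepsize is $\alpha t^{-p}$. For $q=1$ and any constant stepsize, we show that the averaged output converges exactly, with mean squared error $\mathcal O(1/T)$. This holds for every preconditioner that is bounded above and below, including that of Adam. More generally, the error is $\mathcal O(T^{-(q-p)})$ whenever $p<q\le1$. The exponent is sharp, and the iterates themselves can circle on the boundary of the domain forever. For AMSGrad on a finite chain, with $0\le p<1$ and $q>0$, we obtain a complete classification. The output converges for all rewards and features if and only if $q\le1$ and either $q\ne p$ or the chain is reversible.

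## 1 Introduction

Policy evaluation is a basic task in reinforcement learning, and TD learning (Sutton, 1988) is the standard way to perform it from one trajectory. In applications, the TD update is usually passed through Adam (Kingma and Ba, 2015). The theory for this combination is weaker than that for plain TD. Xiong et al. (2020) analyzed TD with the AMSGrad update (Reddi et al., 2018). They obtained an error floor under a constant stepsize and the rate $\mathcal O(\log T/\sqrt T)$ under a diminishing one. An and Huo (2026b) showed that Adam with fixed averaging rates shifts the limit away from the TD solution.

Our question comes from a discrepancy in Xiong et al. (2020). Their proof puts a vanishing weight $\beta_{1t}$ on the old momentum, so that momentum fades away. Their Algorithm 2, as printed, puts that weight on the new pseudo-gradient, so that the memory grows without bound. The proof shows that the first reading is intended, but the second defines a natural algorithm too. *We ask what projected Adam-type TD learning computes when the weight on the newest pseudo-gradient vanishes, possibly much faster than the stepsize.*

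One expects such an algorithm to fail. The mean TD update is not a gradient, and its rotational part can destabilize the iterates once the momentum outlasts the stepsize. This instability does occur. Nevertheless, making the momentum longer still restores convergence of the output.

### 1.1 Our Contribution

Let the stepsize be $\alpha t^{-p}$ and the momentum weight be $t^{-q}$.

(1) We prove that $p=0$ and $q=1$ give mean squared error $\mathcal O(1/T)$ for every $\alpha>0$. The bound is non-asymptotic, with no logarithmic factor or explicit dependence on the dimension. The preconditioner need not be monotone, convergent or diagonal, and it may depend on the current sample. To our knowledge, this is the first exact convergence guarantee for TD with Adam's fixed-rate second moment, and the first $\mathcal O(1/T)$ bound without an error floor for Adam-type TD.

(2) We prove the rate $\mathcal O(T^{-(q-p)})$ for all $p<q\le1$. For every finite irreversible chain we construct an instance on which, with positive probability, the AMSGrad iterates eventually stay on the boundary. The same instance shows that the exponent is sharp whenever it is less than one.

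(3) We classify the schedules for AMSGrad. Convergence is not monotone in the length of the momentum.

| Schedule | Mean squared error of the output |
|---|---|
| $q<p$ | tends to zero |
| $q=p>0$ | tends to zero on all instances iff the chain is reversible |
| $p<q\le1$ | $\mathcal O(T^{-(q-p)})$ |
| $q>1$ | need not tend to zero |

The technical difficulty is that no Lyapunov function centered at the TD solution can work, since the iterates need not approach it. We bound the momentum instead, using a potential that does not contain the preconditioner.

### 1.2 Related Work

**Convergence analysis of TD:** Tsitsiklis and Van Roy (1997) proved convergence of linear TD, and Bhandari et al. (2018) gave finite-time bounds for projected TD under Markovian sampling. Averaged plain TD attains rates of order $1/T$, up to logarithms, without projection (Mou et al., 2021; Lee and Orabona, 2026). A constant stepsize generally leaves a bias (Huo et al., 2022). These results do not cover adaptive preconditioners. Ollivier (2018) observed that the mean TD update is a gradient for reversible chains.

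**Adaptive TD algorithms:** The closest work is Xiong et al. (2020), whose setting and weighted projection we keep. Sun et al. (2020) studied an AdaGrad-type variant. An and Huo (2026b) cancel the leading terms of Adam's displacement by extrapolating between runs. Our schedule removes the displacement entirely in one projected run, at the price of changing the momentum.

**Momentum tending to one:** In optimization, growing memory was studied by Gadat et al. (2018), Orvieto et al. (2019) and An and Huo (2026a). Guo et al. (2021) allow general bounded preconditioners when the stepsize is small relative to the momentum weight. These analyses use gradient structure. Deb and Bhatnagar (2022) treat gradient TD with momentum under conditions that make the iterates converge.

**Best-response methods:** With an infinite stepsize, our algorithm formally becomes generalized fictitious play (Hammond, 1984), whose deterministic convergence was established by Hough (2026). We borrow three ideas from this area: controlling an accumulated vector payoff (Blackwell, 1956), using a support function as a potential (Hofbauer and Sandholm, 2009), and exploiting the curvature of the domain (Gidel et al., 2017). Here the iterates lag behind the best response by an amount that depends on the preconditioner, and the data are Markovian.

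## 2 Preliminary

### 2.1 Markov Decision Process

Consider a Markov decision process with a finite or countable state space, finitely many actions, rewards $R(s,a)\in[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$. A fixed policy induces a state kernel $P$ with stationary distribution $\nu$. We observe the transitions $O_t=(s_t,a_t,s_{t+1})$ of one trajectory. The chain is *reversible* if $\nu(s)P(s,s')=\nu(s')P(s',s)$ for all $s,s'$.

Given features $\phi(s)\in\mathbb R^d$, the TD pseudo-gradient is
$$g(\theta;s,a,s')=\big(\phi(s)^T\theta-R(s,a)-\gamma\phi(s')^T\theta\big)\phi(s).$$
Its stationary mean is $\bar g(\theta)=A(\theta-\theta^*)$, where $A=\mathbb E_\nu[\phi(s)(\phi(s)-\gamma\phi(s'))^T]$ and $\theta^*$ is the TD solution.

### 2.2 Update Rules of Adam and AMSGrad

Fix $\beta\in(0,1]$ and let $v_0=\hat v_0=0$. With operations taken coordinatewise, set
$$v_t=(1-\beta)v_{t-1}+\beta g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t).\tag{1}$$
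Adam uses the preconditioner $H_t=\operatorname{diag}(\sqrt{v_t}+\varepsilon)$, and AMSGrad uses $H_t=\operatorname{diag}(\sqrt{\hat v_t})$. Xiong et al. (2020) write $\hat v_{t-1}$ in place of $v_{t-1}$ in (1). Our results on AMSGrad hold for both versions.

### 2.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^THx$, and $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. The history $\mathcal F_t$ is generated by $s_1,O_1,\dots,O_t$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Convergence of Long-Momentum TD under Markovian Sampling

### 3.1 TD Learning with Long Momentum

Let $\mathcal D=\{\theta:\|\theta\|\le D\}$.

> **Algorithm 1.** Take $\theta_1\in\mathcal D$ and $m_0=0$. For $t=1,\dots,T$:
>
> 1. Compute $g_t=g(\theta_t;O_t)$ and a preconditioner $H_t$.
> 2. Set $m_t=(1-b_t)m_{t-1}+b_tg_t$.
> 3. Set $\theta_{t+1}=\arg\min_{\theta\in\mathcal D}\big\{\langle m_t,\theta\rangle+\frac1{2\alpha_t}\|\theta-\theta_t\|_{H_t}^2\big\}$.
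>
> Output $\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t$.

Step 3 projects $\theta_t-\alpha_tH_t^{-1}m_t$ onto $\mathcal D$ in the norm $\|\cdot\|_{H_t}$. With the AMSGrad preconditioner, Algorithm 1 is TD-AMSGrad. Unless stated otherwise,
$$\alpha_t=\alpha t^{-p},\qquad b_t=t^{-q}.$$

The projection is essential. Take $p=0$, $q=1$ and $H_t=I$, and remove both the noise and the projection. The Laguerre polynomials satisfy $L_t(z)=L_{t-1}(z)-\frac zt\sum_{k<t}L_k(z)$, so
$$\theta_{t+1}-\theta^*=L_t(\alpha A)(\theta_1-\theta^*).$$
For $z\notin[0,\infty)$, Perron's formula gives $\log|L_t(z)|\sim2\operatorname{Re}\sqrt{-tz}$ (Szegő, 1975, Theorem 8.22.3). Thus any non-real eigenvalue of $A$ makes $\theta^*$ unstable, however small $\alpha$ is.

### 3.2 Technical Assumptions

**Assumption 1.** We have $\|\phi(s)\|\le1$ for all $s$, $\Sigma:=\mathbb E_\nu[\phi\phi^T]\succeq\omega I$ with $\omega>0$, and $\|\theta^*\|<D$.

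Put $G=R_{\max}+2D$ and $\kappa=D/(D-\|\theta^*\|)$. On $\mathcal D$, the functions $g(\cdot;O)$ and $\bar g$ are bounded by $G$ and are 2-Lipschitz.

**Assumption 2.** The mixing constant $\tau:=1+\sum_{k\ge1}\sup_s\|P^k(s,\cdot)-\nu\|_{TV}$ is finite.

This follows from the usual assumption of uniform geometric mixing.

**Assumption 3.** Each $H_t$ is symmetric and $\mathcal F_t$-measurable, and $G_0I\preceq H_t\preceq G_1I$ for constants $G_0,G_1>0$.

Adam satisfies this with $G_0=\varepsilon$ and $G_1=G+\varepsilon$. AMSGrad satisfies it with $G_1=G$ if $|g_{1,i}|\ge G_0/\sqrt\beta$ for all $i$. This is the initialization condition of Xiong et al. (2020), up to the constant.

### 3.3 Convergence of the Output

We begin with two standard properties of the TD matrix.

**Lemma 1.** *Under Assumption 1, $x^TAx\ge(1-\gamma)\omega\|x\|^2$ and $x^TAx\ge\frac12\|Ax\|^2$ for all $x$.*

Our analysis rests on the potential
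$$W(m,\theta)=2D\|m\|+\langle m,\theta+\theta^*\rangle .$$
For $\theta\in\mathcal D$, it satisfies
$$D\|m\|/\kappa\le W(m,\theta)\le4D\|m\|.\tag{2}$$
Write $\xi_t=g_t-\bar g(\theta_t)$. The next lemma says that, apart from noise, $W$ contracts unless the momentum is already small.

**Lemma 2.** *Suppose Assumptions 1 and 3 hold and $\|m_t\|\ge\max\{8Db_t,\,4D\sqrt{G_1b_t/\alpha_t}\}$. Then*
$$W(m_t,\theta_{t+1})\le(1-b_t)W(m_{t-1},\theta_t)+b_t\Big\langle\xi_t,\ \theta_t+\theta^*+2D\frac{m_t}{\|m_t\|}\Big\rangle.$$

**Theorem 1** (Exact convergence with constant stepsize). *Suppose Assumptions 1–3 hold. Let $b_t=1/t$ and $\alpha_t=\alpha$, where $\alpha>0$ is arbitrary. Then for all $T\ge1$,*
$$\mathbb E\|\bar\theta_T-\theta^*\|^2\le\frac{C\kappa^2}{(1-\gamma)^2\omega^2\,T}\left(\tau G^2+\frac{G_1D^2}{\alpha}+\frac{\alpha\tau^2G^3}{G_0D}\right).$$

The stepsize affects only the constant. The choice $\alpha=\tau^{-1}\sqrt{G_0G_1}(D/G)^{3/2}$ makes the bracket at most $3\tau G^2\sqrt{G_1/G_0}$, which is linear in the mixing constant. The order $1/T$ is minimax optimal, since the one-state problem is the estimation of a mean.

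Theorem 1 follows from Lemma 1 and the case $(p,q)=(0,1)$ of the next result.

**Theorem 2** (Convergence with long momentum). *Suppose Assumptions 1–3 hold and $0\le p<q\le1$. Then for all $T\ge1$,*
$$\mathbb E\|A(\bar\theta_T-\theta^*)\|^2\le C\kappa^2\left(\frac{\tau G^2}{T^q}+\frac{G_1D^2}{\alpha T^{q-p}}+\frac{\alpha\tau^2G^3}{G_0D\,T^q}\right).$$

## 4 Phase Diagram of TD-AMSGrad

In this section $P$ is finite, irreducible and aperiodic, and $\gamma,\alpha,\beta$ are fixed. An *instance on $P$* is a decision process and policy with state kernel $P$, together with features, a radius and an initialization, for which TD-AMSGrad satisfies Assumptions 1–3.

### 4.1 Non-convergence on Irreversible Chains

**Theorem 3** (Lower bound). *Let $P$ be irreversible, $0\le p<1$, $0<q\le1$ and $p\le q$. There is an instance on $P$ with $d=2$ and $\|\theta^*\|\le D/2$ such that, with positive probability, TD-AMSGrad satisfies both of the following.*

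1. *For all large $t$ we have $\|\theta_t\|=D$, and $\theta_t$ winds around the origin infinitely often.*
2. *If $(p,q)\ne(0,1)$, then $\liminf_{T\to\infty}T^{q-p}\|\bar\theta_T-\theta^*\|^2>0$.*

Part 1 includes the schedule of Theorem 1. There the output converges at the optimal rate while every late iterate is at distance at least $D/2$ from $\theta^*$. By Fatou's lemma, part 2 shows that the exponent in Theorem 2 is sharp. When $q=p$, it shows that the output need not converge to $\theta^*$.

### 4.2 Classification of the Schedules

Two simpler results cover the remaining cases.

**Proposition 1.** *Consider TD-AMSGrad under Assumptions 1–3, with $0<q\le p<1$. If $q<p$ or $P$ is reversible, then $\mathbb E\|\bar\theta_T-\theta^*\|^2\to0$.*

**Proposition 2.** *Let $0\le p<1$. Let $(b_t)$ be summable, with $b_1\in(0,1]$ and $b_t\in[0,1)$ for $t\ge2$. Every $P$ carries an instance on which $\bar\theta_T$ converges to a point other than $\theta^*$ with positive probability.*

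Proposition 2 applies in particular to a geometrically decaying weight. Combining the two propositions with Theorems 2 and 3 gives the classification.

**Theorem 4** (Classification). *Let $0\le p<1$ and $q>0$. The output of TD-AMSGrad converges to $\theta^*$ in mean square on every instance on $P$ if and only if $q\le1$ and either $q\ne p$ or $P$ is reversible.*

## 5 Conclusion

Long momentum gives projected Adam-type TD learning a way to converge that does not require the TD solution to be stable. The boundary keeps the momentum small, and the momentum measures the error of the average. This yields the rate $\mathcal O(1/T)$ for any constant stepsize, without the running maximum of AMSGrad.

The method needs a ball containing $\theta^*$, and our constants involve the noise over that whole ball. It remains open whether shrinking the ball recovers the optimal asymptotic covariance. We have also not classified the schedules $q\le p$ for Adam's preconditioner.

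# Supplementary Materials

Throughout, let $\Delta_t=\theta_{t+1}-\theta_t$ and $\ell_t=-\langle m_t,\Delta_t\rangle$. The optimality condition in step 3, tested at $\theta_t$, gives
$$\|\Delta_t\|_{H_t}^2\le\alpha_t\ell_t,\qquad\text{and hence}\qquad\|\Delta_t\|\le\alpha_t\|H_t^{-1}\|\,\|m_t\|.\tag{3}$$

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For a stationary transition, let $V=\phi(s)^Tx$ and $V'=\phi(s')^Tx$. These variables have the same law. Therefore
$$x^TAx=\mathbb EV^2-\gamma\mathbb EVV'\ge(1-\gamma)\mathbb EV^2\ge(1-\gamma)\omega\|x\|^2,$$
$$\|Ax\|^2\le\mathbb E(V-\gamma V')^2=(1+\gamma^2)\mathbb EV^2-2\gamma\mathbb EVV'\le2x^TAx.\qquad\square$$

**Proof of Lemma 2.** Let $\vartheta=-Dm_t/\|m_t\|$, which minimizes $\langle m_t,\cdot\rangle$ on $\mathcal D$, and let $r=\|\theta_t-\vartheta\|$. Since $r^2\le2D^2-2\langle\theta_t,\vartheta\rangle$, we have
$$\langle m_t,\theta_t-\vartheta\rangle\ge\frac{\|m_t\|}{2D}r^2.$$
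Compare the objective of step 3 at $\theta_{t+1}$ and at $\theta_t+u(\vartheta-\theta_t)$, where $u=\min\{1,\alpha_t\|m_t\|/(2DG_1)\}$. This gives
$$\ell_t\ge\Big(\frac{u\|m_t\|}{2D}-\frac{u^2G_1}{2\alpha_t}\Big)r^2\ge\min\Big\{\frac{\|m_t\|}{4D},\frac{\alpha_t\|m_t\|^2}{8D^2G_1}\Big\}r^2\ge2b_tr^2.\tag{4}$$
Next, $\|m_t\|\le(1-b_t)\|m_{t-1}\|+b_t\langle g_t,m_t/\|m_t\|\rangle$. Hence
$$W(m_t,\theta_{t+1})=W(m_t,\theta_t)-\ell_t\le(1-b_t)W(m_{t-1},\theta_t)+b_t\langle g_t,\theta_t+\theta^*-2\vartheta\rangle-\ell_t.$$
Write $\theta_t+\theta^*-2\vartheta=2(\theta_t-\vartheta)-(\theta_t-\theta^*)$. By Lemma 1,
$$\langle\bar g(\theta_t),\theta_t+\theta^*-2\vartheta\rangle\le2r\|\bar g(\theta_t)\|-\tfrac12\|\bar g(\theta_t)\|^2\le2r^2.$$
By (4), the term $-\ell_t$ cancels this contribution of $\bar g(\theta_t)$. Only the contribution of $\xi_t$ remains. $\square$

## B Proof of Theorem 2

### B.1 Supporting Lemmas

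In this subsection, $p\ge0$ and $0<q\le1$. Define $\Lambda_0=0$, $\Lambda_1=1$ and $\Lambda_t=\Lambda_{t-1}/(1-b_t)$ for $t\ge2$. With $w_t=b_t\Lambda_t=\Lambda_t-\Lambda_{t-1}$, we have
$$S_t:=\Lambda_tm_t=\sum_{k\le t}w_kg_k.$$
The weights are non-decreasing, because $w_{t+1}/w_t=t^q/((t+1)^q-1)\ge1$. For a fixed $T$, put
$$\sigma=\sqrt{w_T\Lambda_T}=\Lambda_T\sqrt{b_T},\qquad\text{so that}\qquad\sum_{t\le T}w_t^2\le\sigma^2.$$
If $\tilde u_t=(1-b_t)\tilde u_{t-1}+b_tu_t$ and $\tilde u_0=0$, then solving for $u_t$ and summing gives
$$\sum_{t\le T}u_t=T^q\tilde u_T+\sum_{t<T}c_t\tilde u_t,\qquad c_t=1+t^q-(t+1)^q\in[0,1].\tag{5}$$

The first lemma is a form of the classical Poisson equation argument (Benveniste et al., 1990). It uses only that the weights are positive and non-decreasing with sum $\Lambda_T$.

**Lemma 3.** *Let $F_t$ be $\mathcal F_{t-1}$-measurable functions from transitions to a Euclidean space, each with stationary mean zero. Suppose that $\|F_t\|_\infty\le B$ and $\sum_{t<T}w_t\|F_{t+1}-F_t\|_\infty\le V$ for constants $B,V$. Then*
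$$\Big\|\max_{n\le T}\Big\|\sum_{t\le n}w_tF_t(O_t)\Big\|\Big\|_{L^2}\le C(B\sigma\sqrt\tau+\tau V).$$

*Proof.* If $\Lambda_T\le\tau w_T$, the trivial bound $B\Lambda_T$ suffices. We may therefore assume $\tau w_T\le\sigma\sqrt\tau$.

Let $f_t(s)$ be the mean of $F_t$ over one transition from $s$, and let $\psi_t=w_t\sum_{k\ge0}P^kf_t$. Assumption 2 gives
$$\|\psi_t\|_\infty\le2\tau w_tB,\qquad\sum_{t<T}\|\psi_{t+1}-\psi_t\|_\infty\le2\tau(w_TB+V).$$
Since $\psi_t-P\psi_t=w_tf_t$, the variables $e_t=w_tF_t(O_t)+\psi_t(s_{t+1})-\psi_t(s_t)$ are martingale differences. Moreover,
$$\begin{aligned}\mathbb E\|e_t\|^2&=\mathbb E\|w_tF_t(O_t)+\psi_t(s_{t+1})\|^2-\mathbb E\|\psi_t(s_t)\|^2\\&\le5\tau w_t^2B^2+\mathbb E\big[\|\psi_t(s_{t+1})\|^2-\|\psi_t(s_t)\|^2\big].\end{aligned}$$
Telescoping yields
$$\sum_{t\le T}\mathbb E\|e_t\|^2\le5\tau B^2\sigma^2+4\tau^2w_T^2B^2+8\tau^2w_TB(w_TB+V)\le C(\tau B^2\sigma^2+\tau^2V^2).$$
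The partial sums of $e_t$ and of $w_tF_t(O_t)$ differ by at most $4\tau w_TB+2\tau(w_TB+V)$. Doob's maximal inequality completes the proof. $\square$

The second lemma shows that the iterates move slowly on average, even with a constant stepsize.

**Lemma 4.** *On every trajectory, $\sum_{t\le T}w_t\|\Delta_t\|\le J\sigma$, where $J=\sqrt{8\alpha GD/G_0}$.*

*Proof.* Exchanging the order of summation gives, for every $n$,
$$\sum_{t\le n}\Lambda_t\ell_t=\sum_{k\le n}w_k\langle g_k,\theta_k-\theta_{n+1}\rangle\le2GD\sum_{k\le n}w_k.$$
Summation by parts against the non-increasing sequence $\Lambda_t^{-1/2}$ then gives
$$\sum_{t\le T}\Lambda_t^{1/2}\ell_t\le2GD\sum_{t\le T}w_t\Lambda_t^{-1/2}\le4GD\Lambda_T^{1/2}.$$
By the Cauchy–Schwarz inequality and (3),
$$\Big(\sum_{t\le T}w_t\|\Delta_t\|\Big)^2\le\Big(\frac\alpha{G_0}\sum_{t\le T}\Lambda_t^{1/2}\ell_t\Big)\Big(w_T\sum_{t\le T}w_t\Lambda_t^{-1/2}\Big)\le J^2\sigma^2.\qquad\square$$

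Let $\bar m_t=\Lambda_t^{-1}\sum_{k\le t}w_k\bar g(\theta_k)$. Apply Lemma 3 to $F_t=g(\theta_t;\cdot)-\bar g(\theta_t)$, with $B=2G$ and $V=4J\sigma$. We obtain
$$\|m_T-\bar m_T\|_{L^2}\le C\sqrt{b_T}\,(G\sqrt\tau+\tau J).\tag{6}$$

### B.2 Proof of the Theorem

**Step 1: Bounding the potential along a trajectory.** Set
$$L=4\sigma\max\{G\sqrt\tau,\ D\sqrt{G_1/\alpha_T}\},\qquad\hat S_t=\frac{S_t}{\max\{\|S_t\|,L\}},\qquad W_t=\Lambda_tW(m_t,\theta_{t+1}).$$
The vector $\hat S_t$ is the projection of $S_t/L$ onto the unit ball, so $\|\hat S_t-\hat S_{t-1}\|\le Gw_t/L$.

For $t\le T$ we have $L\ge8Dw_t$ and $L\ge4D\sqrt{G_1w_t\Lambda_t/\alpha_t}$. Thus Lemma 2 applies whenever $\|S_t\|\ge L$. Multiplying its conclusion by $\Lambda_t$ and replacing $\hat S_t$ by $\hat S_{t-1}$, we get
$$W_t-W_{t-1}\le w_tF_t(O_t)+\frac{4DG^2w_t^2}{L},$$
where
$$F_t=\big\langle g(\theta_t;\cdot)-\bar g(\theta_t),\ \theta_t+\theta^*+2D\hat S_{t-1}\big\rangle.$$
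Let $t_0$ be the last time in $\{0,\dots,T\}$ with $\|S_{t_0}\|<L$. By (2), $W_{t_0}\le4DL$. Summing over $t_0<t\le T$ gives
$$W_T\le4DL+2\max_{n\le T}\Big|\sum_{t\le n}w_tF_t(O_t)\Big|+\frac{4DG^2\sigma^2}L.\tag{7}$$

**Step 2: Bounding the noise.** Each $F_t$ is $\mathcal F_{t-1}$-measurable, has stationary mean zero, and is bounded by $8DG$. Since $2D\le G$,
$$\|F_{t+1}-F_t\|_\infty\le10G\|\Delta_t\|+4DG^2w_t/L.$$
By Lemma 4, we may take $V=10GJ\sigma+DG\sigma/\sqrt\tau$ in Lemma 3. Substituting into (7) and using (2), we find
$$\|m_T\|_{L^2}\le C\kappa\sqrt{b_T}\Big(G\sqrt\tau+D\sqrt{G_1/\alpha_T}+\frac{\tau GJ}D\Big).\tag{8}$$

**Step 3: Passing to the output.** By (6), the bound (8) also holds for $\bar m_T$. Since $\bar g$ is affine, (5) gives
$$\|\bar g(\bar\theta_T)\|_{L^2}\le\|\bar m_T\|_{L^2}+\frac1T\sum_{t<T}\|\bar m_t\|_{L^2}.$$
Apply (8) at each time, and use $\frac1T\sum_{t\le T}t^{-x}\le2T^{-x}$ for $0\le x\le\frac12$. Squaring proves Theorem 2. $\square$

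## C Proof of Theorem 3

We construct a stable rotating orbit on the boundary and show that the algorithm reaches it with positive probability. This follows the pattern of the attainability arguments in Benaïm (1999), but we give a direct proof. We then compute the average momentum along the orbit. Identify $\mathbb R^2$ with $\mathbb C$.

**Step 1: Constructing the features.** Choose states $s',s''$ that violate detailed balance. A third state exists, since two-state chains are reversible. The centered indicators of $s'$ and $s''$ form a feature map with mean zero. Its values are the vertices of a triangle containing the origin in its interior.

Its TD matrix has a positive definite symmetric part by Lemma 1. The antisymmetric part is nonzero by the choice of $s',s''$. Whiten the symmetric part, reflect if necessary, and rescale. This gives features with $\|\phi\|\le1$ for which $A$ is multiplication by $\varrho(1-i\lambda)$, with $\varrho,\lambda>0$. Rotating the features preserves these properties.

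For $j=1,2$, run the AMSGrad recursion with inputs $\phi_j(s_t)^2$ in place of $g_t^2$. Let $h_j^2$ be the supremum of $\hat v_t$ over all finite paths allowed by $P$. The recursion is 1-Lipschitz in the supremum norm of its inputs, so $h_j$ is continuous in the rotation angle. A quarter turn exchanges $h_1$ and $h_2$. We may therefore rotate so that $h_1=h_2=h>0$.

Some vertex of the triangle has both coordinates nonzero. Otherwise, two vertices would lie on one axis, and the origin would lie on the line through an edge. Start the chain at a state with such a feature, and take $\theta_1=0$.

**Step 2: Choosing the rewards and the scale.** Let $\delta>0$ be small and put $M=\delta^{-2}$. The policy chooses $a\in\{0,1\}$ uniformly, and actions do not affect transitions. Set
$$R(s,a)=D\big(Ma+4+\delta\varrho\,(\Sigma^{-1}\phi(s))_1\big).$$
From now on, measure $\theta,g,m,H$ in units of $D$. The domain becomes the unit disc and the stepsize becomes $\alpha_t/D$. For small $\delta$,
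$$g_t=-(Ma_t+\chi_t)\phi(s_t)\ \text{ with }\chi_t\in[1,7],\qquad\bar g(\theta)=\varrho\big((1-i\lambda)\theta-\delta\big).$$
Thus $|\theta^*|\le\delta$ and Assumptions 1–3 hold.

Choose $D$ so that $\alpha':=\alpha/(DMh)$ equals $\delta^{-4}$ if $p=q$, and equals $\delta^2$ if $p<q$. Define
$$\eta_t=\sqrt{\varrho\alpha'}\,t^{-(p+q)/2},\quad\epsilon_t=\sqrt{\varrho/\alpha'}\,t^{-(q-p)/2},\quad\mu_t=m_t/\epsilon_t,\quad K_t=MhH_t^{-1}.$$
For $t\ge2$, the algorithm becomes
$$\mu_t=(1-f_t\eta_t)\mu_{t-1}+\eta_tg_t/\varrho,\qquad\Delta_t=-\eta_tK_t(\mu_t+k_t\theta_{t+1}).\tag{9}$$
Here $k_t\ge0$ is the multiplier of the constraint, and it vanishes unless $|\theta_{t+1}|=1$. Also,
$$1-f_t\eta_t=(1-b_t)\epsilon_{t-1}/\epsilon_t\in[1-b_t,1],$$
so $0\le f_t\le\epsilon_t/\varrho$.

Constants in $O(\cdot)$ below are independent of $\delta$, whereas the meaning of "large $t$" may depend on $\delta$. In particular, a term bounded by a $\delta$-dependent multiple of $\eta_t^2$ is $O(\delta^2\eta_t)$ for large $t$. By the choice of $\alpha'$, for large $t$,
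$$f_t=O(\delta^2),\qquad\eta_t\le\delta^2\epsilon_t.\tag{10}$$

**Step 3: Reaching the orbit.** We claim that there are arbitrarily large $n$, and histories $O_1,\dots,O_{n-1}$ of positive probability, after which
$$|\theta_n|=1,\qquad\mu_{n-1}=-(\lambda+i)\theta_n+O(\delta),\qquad K_t=I+O(\delta^2)\ \text{ for all }t\ge n-1.\tag{11}$$

The AMSGrad recursion is monotone and homogeneous. Hence $\hat v_{t,j}\le(M+7)^2h^2$ always. Begin by following, with action 1, paths that nearly attain $h_1$ and $h_2$. From then on $\hat v_{t,j}\ge M^2h^2$. This gives the claim about $K_t$, and (3) gives $|\Delta_t|\le2\eta_t|\mu_t|$.

Next, let the states repeat a fixed closed walk that visits every state. Given a target $c$ with $|c|=|\lambda+i|$, write $d_t=\mu_t-c$. Choose $a_t=1$ exactly when $\langle\phi(s_t),d_{t-1}\rangle>0$. If $t$ is large and $|d_{t-1}|\ge\delta/4$, then (9) gives
$$|d_t|\le|d_{t-1}|-\frac{M\eta_t}\varrho\Big\langle\phi(s_t),\frac{d_{t-1}}{|d_{t-1}|}\Big\rangle_++O(\eta_t).$$
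In a round of the walk that starts with $|d|\ge\delta/2$, the direction of $d$ changes by $o(1)$. The origin is interior to the feature triangle, so $\max_s\langle\phi(s),e\rangle$ has a positive lower bound over unit vectors $e$. Such a round therefore reduces $|d|$ by at least a constant times $M\eta_t$. In any round, $|d|$ rises by at most $o(1)$.

Measure time by the clock $\sum\eta_t$, which diverges. We conclude that $|d_t|$ eventually falls below $\delta$ and stays there. If initially $|d|=O(1)$, this takes clock time $O(\delta^2)$.

First use the target $c=-(\lambda+i)$. Once $|d_t|\le\delta$, each step that ends inside the disc increases $\operatorname{Re}\theta$ by at least $\lambda\eta_t/2$. So the iterate reaches a point $\theta'$ on the circle at an arbitrarily late time.

Now switch to the target $c=-(\lambda+i)\theta'$. After clock time $O(\delta^2)$, we have $|d_t|\le\delta$ and $\theta_t=\theta'+O(\delta^2)$. Each later step that ends inside the disc increases $\langle\theta,\theta'\rangle$ by at least $\lambda\eta_t/2$. The iterate therefore returns to the circle within a further clock time $O(\delta^2)$, at a point $\theta'+O(\delta^2)$. This proves (11).

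**Step 4: Removing the noise.** Condition on such a history, with $n$ large. Let $\psi(\theta,s)$ be the Poisson solution for $g(\theta;\cdot)-\bar g(\theta)$, constructed as in Lemma 3 with unit weight. It is bounded by $O(M)$ and is $8\tau$-Lipschitz in $\theta$. The variables
$$e_t=\xi_t+\psi(\theta_t,s_{t+1})-\psi(\theta_t,s_t)$$
are bounded martingale differences. Set $\zeta_{n-1}=0$ and $\zeta_t=(1-\eta_t)\zeta_{t-1}+\eta_te_t/\varrho$.

Since $(p+q)/2<1$, we have $1/\eta_{k+1}-1/\eta_k\le1$ for $k\ge n$. The weights of the variables $e_k/\varrho$ in $\zeta_t$ are therefore non-decreasing in $k$. They sum to at most one, so their squares sum to at most $\eta_t$. Azuma's inequality gives
$$\mathbb P(|\zeta_t|>\delta^2)\le4\exp(-c_\delta/\eta_t)$$
for some $c_\delta>0$. These bounds are summable. For large $n$, the event $E=\{\sup_{t\ge n}|\zeta_t|\le\delta^2\}$ thus has conditional probability at least $1/2$. We work on $E$ from now on.

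Define $\tilde\mu_t=\mu_t-\zeta_t+\eta_t\psi(\theta_t,s_{t+1})/\varrho=\mu_t+O(\delta^2)$. By (9),
$$\tilde\mu_t-\tilde\mu_{t-1}=\eta_t\Big(\frac{\bar g(\theta_t)}\varrho-f_t\mu_{t-1}+\zeta_{t-1}\Big)+\frac{\eta_t\psi(\theta_t,s_t)-\eta_{t-1}\psi(\theta_{t-1},s_t)}\varrho.$$
If $\mu_{t-1}=O(1)$, the last fraction is $o(\eta_t)$. In that case,
$$\tilde\mu_t-\tilde\mu_{t-1}=\eta_t\big((1-i\lambda)\theta_t-\delta+O(\delta^2)\big).\tag{12}$$

**Step 5: Staying on the orbit.** Put
$$z_t=x_t+iy_t=-\tilde\mu_{t-1}/\theta_t-(\lambda+i).$$
Suppose that $|\theta_t|=1$ and $|z_t|\le\lambda/2$. Then $\langle K_t\mu_t,\theta_t\rangle=-(\lambda+x_t)+O(\delta^2)<0$. The unprojected point lies outside the disc, so $|\theta_{t+1}|=1$.

The radial component of $\Delta_t$ is consequently $-|\Delta_t|^2/2$. Since $|\Delta_t|=O(\eta_t)$, the multiplier in (9) is $O(1)$. Taking the tangential component of (9) gives
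$$\Delta_t/\eta_t=i(1+y_t)\theta_t+O(\delta^2).\tag{13}$$
Combining (12) and (13),
$$\begin{aligned}(z_{t+1}-z_t)/\eta_t&=-(1-i\lambda)+\delta/\theta_t-i(1+y_t)(\lambda+i+z_t)+O(\delta^2)\\&=2y_t-i(x_t+\lambda y_t)+\delta/\theta_t+O(|z_t|^2+\delta^2).\end{aligned}\tag{14}$$
The linear part has matrix $\left(\begin{smallmatrix}0&2\\-1&-\lambda\end{smallmatrix}\right)$, with negative trace and positive determinant. It therefore has a strict quadratic Lyapunov function $Q$. By (14), there are constants $c_1,c_2>0$, independent of $\delta$, such that
$$Q(z_{t+1})\le(1-c_1\eta_t)Q(z_t)+O(\delta^2\eta_t)\qquad\text{whenever }|z_t|\le c_2.$$
By (11), $z_n=O(\delta)$. For small $\delta$, induction gives $|\theta_t|=1$ and $z_t=O(\delta)$ for all $t\ge n$. Together with (13) and $\sum\eta_t=\infty$, this proves part 1.

**Step 6: Computing the output error.** Assume $(p,q)\ne(0,1)$, so that $q-p<1$. Let $\mathcal E_T=\sum_{t\le T}\epsilon_t$, which lies in $[T\epsilon_T,2T\epsilon_T]$.

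By Azuma's inequality and the Borel–Cantelli lemma, $\sum_{t\le T}e_t=o(\mathcal E_T)$ almost surely. The difference $\sum_{t\le T}(\xi_t-e_t)$ telescopes to a bounded term plus $O(\sum_{t=n}^T\eta_t)$. By (10), for large $T$,
$$T\bar g(\bar\theta_T)=\sum_{t\le T}g_t+O(\delta^2\mathcal E_T).\tag{15}$$
If $q=1$, then $|\sum_{t\le T}g_t|=T\epsilon_T|\mu_T|\ge\mathcal E_T/4$, and part 2 follows.

Now let $q<1$, and write $[u]=\mathcal E_T^{-1}\sum_{t=n}^T\epsilon_tu_t$. In (5) we have $c_t\to1$, so
$$\sum_{t\le T}g_t=\mathcal E_T\big([\mu]+o(1)\big).\tag{16}$$
The sequence $\epsilon_t/\eta_t=t^p/\alpha'$ is monotone, and $T^p=o(\mathcal E_T)$. Summation by parts therefore shows that $[(\Psi_{t+1}-\Psi_t)/\eta_t]\to0$ for every bounded sequence $\Psi_t$.

Taking $\Psi=\theta^2$ and using (13) gives $[\theta^2]=O(\delta)$. Put $X=[x\theta]$ and $Y=[y\theta]$, and let $\approx$ denote equality up to $O(\delta^2)$ for large $T$. On the unit circle,
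$$\theta\operatorname{Re}(1/\theta)=\frac{1+\theta^2}2,\qquad\theta\operatorname{Im}(1/\theta)=\frac{1-\theta^2}{2i}.$$
Taking $\Psi=\theta$, $x\theta$ and $y\theta$ in turn, we obtain from (13) and (14)
$$[\theta]+Y\approx0,\qquad iX+2Y+\frac\delta2\approx0,\qquad-X+(i-\lambda)Y-\frac{i\delta}2\approx0.$$
Hence $Y\approx-\delta/(1-i\lambda)$ and $X\approx2iY+i\delta/2$. It follows that
$$[\mu]\approx-(\lambda+i)[\theta]-X-iY\approx\lambda Y-X\approx-\frac{3\delta}2\cdot\frac{\lambda-i}{1-i\lambda}.$$
The last expression has modulus $3\delta/2$. For small $\delta$, (15) and (16) give $|\bar g(\bar\theta_T)|\ge\delta\epsilon_T$ for all large $T$. Since $\|A\|\le2$, part 2 follows. $\square$

## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Here $O(\cdot)$ may depend on the instance and the schedule. Let $x_t=\theta_t-\theta^*$ and $z_t=\langle m_t,x_t\rangle$. The projection is nonexpansive in $\|\cdot\|_{H_t}$, so
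$$\|x_{t+1}\|_{H_t}^2\le\|x_t\|_{H_t}^2-2\alpha_tz_t+\alpha_t^2G^2/G_0.$$
For AMSGrad, $H_t/\alpha_t$ is non-decreasing. The usual telescoping argument gives, on every trajectory,
$$\sum_{t\le T}z_t\le\frac{2dD^2G_1}{\alpha_T}+\frac{G^2}{2G_0}\sum_{t\le T}\alpha_t=O(T^p+T^{1-p}).\tag{17}$$

*Case $q<p$.* We use the momentum decomposition of Alacaoglu et al. (2020). With $z_0=\ell_0=0$,
$$z_t=(1-b_t)z_{t-1}+b_t\big(\langle g_t,x_t\rangle-(t^q-1)\ell_{t-1}\big).$$
Now $z_t$ is bounded, $\sum_{t<T}(1-c_t)\le T^q$, and $\ell_t=O(t^{-p})$ by (3). Thus (5) and (17) give
$$\sum_{t\le T}\langle g_t,x_t\rangle\le O(T^p+T^{1-p+q}).$$
Lemma 3 with unit weights gives $\mathbb E|\sum_{t\le T}\langle\xi_t,x_t\rangle|=O(\sqrt T+T^{1-p})$. By Lemma 1, $\sum_{t\le T}\mathbb E\|x_t\|^2=o(T)$. Jensen's inequality finishes this case.

*Reversible case.* The matrix $A$ is now symmetric and positive definite. Set $u_t=\bar m_t^TA^{-1}\bar m_t$, with $\bar m_0=0$. Since $Ax_t=\bar m_t+(t^q-1)(\bar m_t-\bar m_{t-1})$, convexity gives
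$$\langle\bar m_t,x_t\rangle\ge u_t+\tfrac12(t^q-1)(u_t-u_{t-1}).$$
The sequence $u_t$ is bounded, so summation by parts yields
$$\sum_{t\le T}u_t\le\sum_{t\le T}\langle\bar m_t,x_t\rangle+O(T^q).$$
By (6) and (17), the expectation of the right side is at most $o(T)$. Hence $\sum_{t\le T}\mathbb E\|\bar m_t\|^2=o(T)$. Finally, (5) gives
$$\|\bar g(\bar\theta_T)\|\le GT^{q-1}+\frac1T\sum_{t<T}\|\bar m_t\|,$$
which tends to zero in $L^2$. Lemma 1 completes the proof. $\square$

**Proof of Proposition 2.** Let $c=b_1\prod_{t\ge2}(1-b_t)>0$ and $M=2/c$. Take $d=1$, $\phi\equiv1$, $D=1$ and $\theta_1=-1$. Use two actions that do not affect transitions. One has reward $M$ and is chosen with probability $(1-\gamma)/(2M)$. The other has reward zero.

Then $\theta^*=1/2$, $|g_1|\ge1-\gamma$, and $g_t\le1-R(s_t,a_t)$. The weights defining $m_t$ sum to at most one, and the weight of $g_1$ is at least $c$. If the first reward is $M$, then $m_t\le1-cM=-1$ for all $t$. Since $H_t\le G_1$ and $\sum\alpha_t=\infty$, the iterates reach $1$ and remain there. On this event, $\bar\theta_T\to1\ne\theta^*$. $\square$
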